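# The Length and Learnability of Voting Caterpillars

Claude

*Autonomous unpublished manuscript*

**Abstract**

A voting caterpillar is a sequence of alternatives, repetitions allowed, each of which challenges the current winner in a majority vote. Procaccia, Zohar, Peleg and Rosenschein found experimentally that caterpillars are much easier to fit to examples than balanced voting trees. We show that the worst case is very different. There are training sets, labeled by the four-leaf knockout tree, that can be fitted by a caterpillar, but only by one of doubly exponential length. For $m$ alternatives, the worst-case length $L(m)$ satisfies $\log_2\log_2 L(m)=\binom m2-\Theta(m)$, and the length remains doubly exponential with three voters. Deciding whether some caterpillar fits a training set is PSPACE-complete, even with three voters and labels from the same four-leaf tree. Finally, for large $m$ and every $k$ from a constant up to $2^{\binom m2-O(m)}$, caterpillars with at most $k$ leaves have generalized dimension $\Theta(k\log m)$. The upper bound of Procaccia et al. for voting trees is therefore tight throughout this range.

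**keywords:** Computational social choice, Voting trees, PAC learning, Finite automata

## 1 Introduction

A committee that must choose among $m$ alternatives often does so by a series of majority votes between pairs. The outcome then depends only on the *tournament* that records the winner of each pair. A *voting tree* describes such a procedure. Its leaves carry alternatives, possibly with repetitions, and each internal node is won by the winner of the match between its two children.

**Caterpillars.** The simplest trees are the *caterpillars*, in which every internal node has a leaf as a child. A caterpillar is a word $w_1w_2\cdots w_k$ over the alternatives. The first letter is the initial champion, and each later letter replaces the champion if it beats it.

Every tree with at most three leaves is a caterpillar. The smallest other shape consists of two semifinals and a final. We write $K$ for the tree in which $a$ meets $b$, $c$ meets $d$, and the two winners meet.

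**Motivation and Setting.** Procaccia, Zohar, Peleg and Rosenschein [11] proposed designing voting rules by learning. A designer names the desired winners in some sample tournaments, and an algorithm looks for a tree that agrees with them. They proved that the generalized dimension of voting trees, which governs the number of examples needed, is at least $2^{m/2-1}$ for even $m$, and is $O(k\log m)$ for trees with at most $k$ leaves. They also proved that TREE-SAT, the problem of completing a partially labeled tree to fit the examples, is NP-complete. In their experiments this problem was far easier for caterpillars than for balanced trees. They closed by asking when a huge tree can be replaced by a smaller one.

These findings suggest restricting the learner to caterpillars. We ask how long the resulting caterpillar may have to be, how many examples are needed, and how hard it is to find.

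**Our results.** Logarithms are to base 2. Our main theorem shows that a consistent caterpillar may have to be enormous even when the designer's own tree has four leaves.

**Theorem 4.1.** *There is a constant $C$ such that, for all large $m$ and every integer $1\le N\le 2^{\binom m2-Cm}$, some training set of at most $N+m^{O(1)}$ examples over $m$ alternatives, labeled by $K$, is consistent with a caterpillar but with none of length less than $2^N$. If $N\le(\lfloor (m-C)/2\rfloor!)^2$, all its tournaments can be induced by three voters.*

Let $L(m)$ be the least length that suffices to represent every caterpillar rule on $m$ alternatives. Combining the theorem with an upper bound gives
$$\log\log L(m)=\binom m2-\Theta(m).$$

We also determine the generalized dimension (Theorem 4.5). For caterpillars with at most $k$ leaves it is $\Theta(k\log m)$, for large $m$ and all $k$ between a constant and $2^{\binom m2-Cm}$. Thus the upper bound of [11] cannot be improved in this range, even for the simplest shape. For caterpillars of unbounded length the dimension is $2^{\binom m2-\Theta(m)}$.

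On the computational side, we prove the following.

**Theorem 4.6.** *Deciding whether some caterpillar is consistent with a given training set is PSPACE-complete, even if the examples are three-voter profiles labeled by $K$.*

The proof also shows that TREE-SAT is NP-complete for caterpillars with no prelabeled leaves. In addition, learning short caterpillars with arbitrary efficiently evaluable hypotheses is at least as hard as learning Boolean formulas.

**Related Work.** Srivastava and Trick [12] and Trick [13] studied which rules voting trees can implement, and Horan [6] characterized these rules by a condition on pairs of states. His theorem concerns trees of unrestricted size and shape, and we claim nothing new about their expressive power. Fischer, Procaccia and Samorodnitsky [5] used random caterpillars with repeated alternatives to approximate the Copeland rule.

The closest earlier constructions are those of Iglesias, Ince and Loh [7]. They built trees that perform arithmetic modulo three, and they analyzed tournaments made of three cyclically ordered blocks, which we also use. Their gates combine the outputs of large subtrees, which a caterpillar cannot do. A length lower bound must also control every consistent caterpillar, including those that ignore the intended construction.

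Agenda control without repeated alternatives has been studied for parliamentary procedures by Bredereck et al. [4], and for one knockout bracket serving several tournaments by Blažej et al. [3]. We know of no earlier doubly exponential lower bound or PSPACE-hardness result for caterpillars.

We borrow several standard ideas. Checking a computation by an intersection of automata is due to Kozen [9]. The passage from hardness of consistency to hardness of learning is due to Pitt and Valiant [10]. Our last theorem rests on results of Barrington [2] and Kearns and Valiant [8].

**Structure of the Paper.** Section 2 fixes notation. Section 3 constructs training sets that force a caterpillar to run a family of automata. Section 4 derives the results on length, dimension and complexity. Section 5 discusses their limits.

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives, also called *letters*, and let $[n]=\{1,\dots,n\}$. We write $w(T)$ for the winner of a tree or nonempty word $w$ in a tournament $T$. To *collapse* a word is to replace each run of equal letters by a single letter. This never changes the winner. A tournament is *three-voter* if it is the majority relation of three linear orders.

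A *training set* is a set of examples $(T,x)$ with $x\in A$. A tree $w$ is *consistent* with it if $w(T)=x$ in every example. The set is *labeled by $K$* if $K$ is consistent with it.

Let $\mathcal C_m$ be the class of functions from tournaments to $A$ defined by caterpillars. Let $\mathcal C_m^{(k)}$ and $\mathcal V_m^{(k)}$ be the classes defined by caterpillars and by arbitrary trees, respectively, with at most $k$ leaves.

**Definition 2.1.** [1] A class $\mathcal F$ *shatters* a set $S$ if there are $f,g\in\mathcal F$ that differ at every point of $S$, such that for each $S'\subseteq S$ some member of $\mathcal F$ agrees with $f$ on $S'$ and with $g$ on $S\setminus S'$. The *generalized dimension* $D_G(\mathcal F)$ is the largest size of a shattered set.

Clearly $D_G(\mathcal F)\le\log|\mathcal F|$.

**Theorem 2.2.** [11, Theorem 4.4] $D_G(\mathcal V_m^{(k)})=O(k\log m)$.

**Lemma 2.3.** *If a training set of $s$ examples is consistent with a caterpillar, then it is consistent with one of length at most $\min\{m^s,|\mathcal C_m|\}$.*

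*Proof.* If two nonempty prefixes of a consistent word have the same winner in every example, the longer prefix can be replaced by the shorter. □

## 3 Simulating Automata by Caterpillars

A champion that loses a match is forgotten, so a caterpillar cannot freely combine its state with its input. We therefore use automata in which only one state at a time may read.

Fix positive integers $h$ and $P$. Implicit constants in this section depend only on them. Let $U$ be a nonempty finite set of *data letters*. A *record* is a word $x_1\cdots x_P\in U^P$.

**Definition 3.1.** A *scanner* consists of:

1. a tournament $R$ on $U$, and a coloring $\kappa$ of $U$ with at most $h$ colors;
2. at most $h$ states, with an initial state and a set of accepting states;
3. a partition of $[P]$ into intervals, called *stages*;
4. for each stage, at most one *reading state*, and a map $\Delta$ from the disjoint union of states and colors to states.

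The scanner processes a sequence of records, going through the stages of each record from left to right. At stage $[i,j]$, the reading state moves to $\Delta(\kappa(u))$, where $u=(x_i\cdots x_j)(R)$. Any other state $q$ moves to $\Delta(q)$. The sequence is accepted if the final state is accepting.

The goal of this section is the following theorem.

**Theorem 3.2.** *There is a constant $C=C(h,P)$ with the following property. Given $s$ scanners over $U$, one can construct in polynomial time a training set of at most $s+2|U|+O(1)$ examples over $|U|+C$ alternatives, labeled by $K$, such that:*

1. *If all the scanners accept a common sequence of $t\ge1$ records, then a caterpillar of length $O(t)$ is consistent.*
2. *If a caterpillar of length $k$ is consistent, then all the scanners accept a common sequence of $t$ records, with $1\le t\le k$.*
3. *If each scanner's tournament $R$ is transitive, then every example is given by a three-voter profile.*

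Put $H=2h+1$. A *layer* is a word $p_1y_1\cdots p_Hy_H$ of distinct letters. We call $p_l$ its $l$th *hook* and $y_l$ its $l$th *seat*. Take disjoint layers $\Lambda_i^0,\Lambda_i^1,\Lambda_i^2$ of new letters for each $i\in[P]$, and one more new letter $e$. These are the *control letters*. The alternatives are the data letters, the control letters, and $a,b,c,d$. Thus $C=6PH+5$.

The *round* of a record $x_1\cdots x_P$ is the word
$$e\;\Lambda_1^0\Lambda_1^1\,x_1\,\Lambda_1^2\;\;\Lambda_2^0\Lambda_2^1\,x_2\,\Lambda_2^2\;\cdots\;\Lambda_P^0\Lambda_P^1\,x_P\,\Lambda_P^2 .$$
The *encoding* of a nonempty sequence of records is the concatenation of their rounds. The *reduced form* of a word is obtained by deleting every $a$ and $c$ and then collapsing.

We first show that a tournament can run a scanner on an encoding. We then force every consistent word to contain an encoding.

### 3.1 From Scanners to Tournaments

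**Lemma 3.3.** *For each scanner there is a tournament $T$ with $K(T)=b$, three-voter if $R$ is transitive, with the following property. Suppose that the reduced form of $w$ ends in $dWbd$, where $W$ is an encoding. Then $w(T)=b$ if the scanner accepts the encoded sequence, and $w(T)=d$ otherwise.*

*Proof.* The *active* letters are $b,d,e$, the data letters, and, for each stage $[i,j]$, the letters of $\Lambda_i^0$, $\Lambda_i^1$ and $\Lambda_j^2$. All voters will rank the inactive letters at the bottom, so these letters can be deleted from $w$. A stage then appears as
$$\Lambda_i^0\,\Lambda_i^1\,x_i\cdots x_j\,\Lambda_j^2 .$$

For $r\in\mathbb Z_3$, let $X_r$ consist of the seats of the active layers with superscript $r$, together with $U$ when $r=1$. Let $X=X_0\cup X_1\cup X_2$.

*Exit numbers.* Number the states consecutively from 2, with the accepting states first. Let $\alpha$ be one more than the number of accepting states. Number the colors within $\{h+2,\dots,H\}$. We identify states and colors with their numbers, and define $F:X\to[H]$ as follows for each stage $[i,j]$.

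- In $\Lambda_i^0$, the seat of state $q$ has $F=H$ if $q$ is the reading state, and $F=q$ otherwise. Seat 1 has the same value as the seat of the initial state.
- In $\Lambda_i^1$, the seat of state $q$ has $F=q$.
- A data letter $u$ has $F(u)=\kappa(u)$.
- In $\Lambda_j^2$, the seat of a state or color $z$ has $F=\Delta(z)$.

All remaining seats have $F=H$.

*The voters.* Give each $X_r$ a linear *strength order* in which seats of smaller index are stronger. In $X_1$, place $U$ below the seats of index less than $H$ and above the seats of index $H$. Order $U$ by $R$ if $R$ is transitive, and arbitrarily otherwise.

Voter $r\in\mathbb Z_3$ ranks $X_{r+1}\succ X_{r+2}\succ X_r$. This voter orders the first two blocks by strength, and the last block by nonincreasing $F$.

Call the $l$th hook of an active layer with superscript $r+1$ an *$r$-hook of level $l$*. In addition, treat $e$ and $b$ as 2-hooks of levels $0$ and $\alpha$, respectively. An $r$-hook of level $l$ is inserted as follows.

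- Voter $r$ puts it above $\{z\in X_r:F(z)\le l\}$ and below the rest of $X$.
- Voter $r+1$ puts it above all of $X$.
- Voter $r+2$ puts it below all of $X$.

Compatibly with these rules, voter 0 starts with $e\succ b\succ d$, voter 1 ends the active letters with $e\succ b\succ d$, and voter 2 ranks $d$ first. All other choices are arbitrary.

Let $T$ be the majority relation, with its restriction to $U$ replaced by $R$. The replacement changes nothing if $R$ is transitive. We have:

- **(T1)** $X_r$ beats $X_{r+1}$. Within $X_r$ the stronger letter wins, except that $R$ decides matches within $U$.
- **(T2)** An $r$-hook of level $l$ beats $z\in X$ if and only if $z\in X_r$ and $F(z)\le l$.
- **(T3)** $e$ beats $b$ and $d$, $b$ beats $d$, and $d$ beats every other letter.

Since $a$ and $c$ are inactive, $K(T)=b$.

*Playing a layer.* Suppose the champion is $z\in X_r$ and an active layer with superscript $r+1$ is played. By (T1) and (T2), $z$ survives until hook $F(z)$ defeats it. That hook immediately loses to seat $F(z)$, which beats all the remaining letters of the layer. So the layer moves the champion to its seat $F(z)$.

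*Playing $dWbd$.* After the initial $d$, the champion is $b$, $d$ or $e$, whatever came before. After the first letter of $W$ it is $e$. Seat 1 of $\Lambda_1^0$ beats every 2-hook and all later seats of its layer, so it is the champion after that layer. It has the same exit number as the seat of the initial state.

Now consider a stage $[i,j]$ entered in state $q$. If $q$ is not the reading state, $\Lambda_i^1$ moves the champion to seat $q$, which beats all data letters. Then $\Lambda_j^2$ moves it to its own seat $q$.

If $q$ is the reading state, $\Lambda_i^1$ moves the champion to seat $H$, which loses to $x_i$. After the data letters the champion is $u=(x_i\cdots x_j)(R)$, and $\Lambda_j^2$ moves it to seat $\kappa(u)$.

In both cases the champion is now in $X_2$, and its exit number is the scanner's new state. It survives the letter $e$ if a new round begins, and the next active layer moves it to the seat of that state.

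By induction, after $W$ the champion is in $X_2$ and its exit number is the final state. By (T2), $b$ defeats it exactly when this state is accepting. By (T3), the last letter $d$ leaves $b$ as the winner in that case, and wins otherwise. □

### 3.2 Forcing an Encoding

A caterpillar is under no obligation to follow our format. To enforce it, we use pairs of tournaments that differ only in the matches of $a$ but have different labels. After the last $a$, the two champions must never coincide. We arrange that any departure from the format ruins this for some pair.

**Lemma 3.4.** *There is a training set of at most $2|U|+O(1)$ three-voter examples, labeled by $K$, such that:*

1. *for every encoding $W$, the word $abcd\,Wbd\,Wbd$ is consistent;*
2. *the reduced form of every consistent word ends in $dWbd$ for some encoding $W$.*

*Proof.* For a partial map $\varphi$ from $A$ to $\mathbb Z_3$, define a three-voter tournament $T[\varphi]$. Voter $r$ ranks
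$$\varphi^{-1}(r+1)\succ\varphi^{-1}(r+2)\succ\varphi^{-1}(r)\succ A\setminus\operatorname{dom}\varphi .$$
Within each set, all voters follow one fixed order of $A$ that starts with $b,d$. Thus value $i$ beats value $i+1$, and letters outside the domain cannot displace a champion inside it. For a champion in the domain:

> $(*)$ Playing a letter of value $i$ changes the champion's value from $i+1$ to $i$, and leaves the values $i$ and $i-1$ unchanged.

A word has a *descent* under $\varphi$ if, after the letters outside the domain are deleted, a letter of some value $i$ is immediately followed by one of value $i-1$. By $(*)$, the champion has value $i-1$ after such a pair, regardless of its earlier value.

*The examples.* Call the data and control letters *inner*. Let $g_1,\dots,g_n$ be the control letters in their order in a round. Let $\lambda_i$ be the letter just before $x_i$ in a round, and let $\mu_i,\nu_i$ be the two letters just after it.

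We define a family $\Phi$ of partial maps. Each sends $b\mapsto1$ and $d\mapsto2$, and is undefined on $a$ and $c$. On the inner letters they are:

- the map $\varphi_0$ that sends every inner letter to 0;
- for each $i<j<k$, the *triple map* $(g_i,g_j,g_k)\mapsto(2,0,1)$, undefined on the other inner letters;
- the *quadruple map* $(g_1,g_2,g_{n-1},g_n)\mapsto(0,1,2,0)$, undefined on the other inner letters;
- the maps $\psi$, $\psi'$ and $\psi_u$ for $u\in U$, given by the table.

| | all $\lambda_i$ | data letters | all $\mu_i$ | all $\nu_i$ | other control letters |
|---|---|---|---|---|---|
| $\psi$ | 0 | 1 | 2 | 0 | 0 |
| $\psi'$ | 1 | 2 | 0 | 0 | 0 |
| $\psi_u$ | 0 | 1 on $u$, 0 elsewhere | 1 | 2 | 0 |

For each $\varphi\in\Phi$ we include two examples:
$$T_\varphi^0=T[\varphi,\ a\mapsto0]\ \text{ with label } d,\qquad T_\varphi^1=T[\varphi,\ a\mapsto1]\ \text{ with label } b.$$
We add two more:
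$$E=T[c\mapsto0,\ a\mapsto 1,\ b\mapsto1,\ d\mapsto2]\ \text{ with label } b,$$
$$E'=T[a\mapsto0,\ c\mapsto1,\ b\mapsto2]\ \text{ with label } c.$$
In these four kinds of example, the finalists of $K$ are $\{a,d\}$, $\{b,d\}$, $\{b,d\}$ and $\{b,c\}$, respectively. In each case $K$ returns the stated label.

*Proof of 1.* In $E$ and $E'$ the inner letters have no effect, and $abcdbdbd$ has winners $b$ and $c$, respectively.

Fix $\varphi\in\Phi$. The word $dWbd$ has no descent under $\varphi$. This is clear for $\varphi_0$. Under a triple map each round reads $2,0,1$, and under the quadruple map it reads $0,1,2,0$. Under a map in the table, a round begins and ends with 0 and passes through $0,1,2,0$, possibly with repeats, around each data letter.

After $abcd$, the champions in $T_\varphi^0$ and $T_\varphi^1$ are $d$ and $b$. From then on both evolve by the same rule, because $a$ does not recur. By $(*)$ and the absence of descents, after each letter of value $i$ their values are $i-1$ and $i$, in some order. Since $b$ and $d$ are the strongest letters of their values, after $Wbd$ the champions are again $b$ and $d$, in some order. So $Wbd$ permutes $\{b,d\}$, and playing it twice gives the required labels.

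*Proof of 2.* Let $w$ be consistent. The tournaments $T_\varphi^0$ and $T_\varphi^1$ agree away from $a$ and have different labels, so $w$ contains $a$. Write $w=w'av$, where $v$ contains no $a$.

The word $v$ has no descent under any $\varphi\in\Phi$. Otherwise the champions in $T_\varphi^0$ and $T_\varphi^1$ would have equal values from that point on, whereas the labels have values 2 and 1.

Next, $v$ contains a $d$ and a later $b$. In $E'$ the champion after $w'a$ is not $c$, so $v$ contains $c$. In $E$, the champion just after this $c$ is $c$ or $d$. During $v$, only $d$ can displace $c$, and only $b$ can displace $d$. As the label is $b$, at some point in $v$ the letter $b$ displaces $d$. The champion in $E$ after $w'a$ was not $d$, so $d$ was played earlier in $v$.

Delete all $c$'s from $v$, obtaining $\bar v$. Its last letter has value 2 under $\varphi_0$, since by $(*)$ no other value allows final champions of both values 1 and 2. So $\bar v$ ends in $d$. The absence of descents under $\varphi_0$ means that $b$ is followed only by $b$ or $d$, that $d$ is followed only by $d$ or an inner letter, and that an inner letter is followed only by an inner letter or $b$.

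Since $\bar v$ has a $d$ before a $b$, it therefore ends in
$$d\,W'\,b\cdots b\,d\cdots d,$$
where $W'$ is a nonempty word of inner letters. It remains to show that $W'$ collapses to an encoding.

First delete the data letters from $dW'b$. The triple maps exclude the following adjacent pairs:

- $g_ig_k$ with $k\ge i+2$;
- $g_jg_i$ with $i<j$, except $g_ng_1$ (use the triple $(i,j,n)$ if $j<n$, and $(1,i,n)$ otherwise);
- $dg_k$ with $k\ge3$, $g_ib$ with $i\le n-2$, and $db$.

The quadruple map excludes $dg_2$ and $g_{n-1}b$. So the control letters of $W'$ collapse to $(g_1\cdots g_n)^t$ for some $t\ge1$.

Now restore the data letters. The maps $\psi$ and $\psi'$ force every maximal run of data letters in $dW'b$ to be immediately preceded by some $\lambda_i$ and immediately followed by some $\mu_j$. The order of the control letters gives $j=i$. The map $\psi$ also excludes the adjacent pair $\lambda_i\mu_i$, so no data position is empty. Finally, $\psi_u$ excludes $u$ followed by a different data letter, so every run collapses to one letter. Hence $W'$ collapses to $t$ rounds. □

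*Proof of Theorem 3.2.* Take the examples of Lemma 3.4. For each scanner, add the tournament of Lemma 3.3 with label $b$. If $W$ encodes a commonly accepted sequence, then $abcd\,Wbd\,Wbd$ is consistent. Conversely, the reduced form of a consistent word ends in $dWbd$ for an encoding $W$, and by Lemma 3.3 every scanner accepts the encoded sequence. The remaining assertions follow directly from the constructions. □

### 3.3 Programming the Scanners

Two devices let us work with ordinary finite automata from now on.

**Restricting the records.** For any $V\subseteq U^P$, at most $|U|^P$ scanners suffice to require that all records lie in $V$, provided $h\ge\max\{3,P+1\}$.

For each $z\notin V$, use a scanner with singleton stages, a transitive $R$, and colors that distinguish the letters of $z$ from each other and from the rest of $U$. Its states are *match*, *mismatch* and *dead*. The state *match* is initial and reads at every stage, moving to *mismatch* if the record differs from $z$ there. At the last stage, a complete match leads to *dead*, and every other live case returns to *match*. The state *dead* is absorbing and is the only rejecting state.

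**Reading in every state.** Suppose all records have the form $z_1^\theta z_2^\theta\cdots z_f^\theta$, where the *fields* $z_i$ are words of fixed lengths, each repeated $\theta$ times. Consider an automaton with at most $\theta$ states that makes one transition per field, depending on its state, on $i$, and on the color of $z_i(R)$.

A scanner with at most $2\theta$ states simulates this automaton. Each copy of a field is a stage. At the $q$th copy, state $q$ reads and moves to a marked version of its successor, while all other states stay where they are. The stage for the last copy also erases the marks.

In each application, the numbers of states, colors and fields are bounded by constants. We choose $\theta$ first, then $P$, then $h$. Unless stated otherwise, $R$ is transitive.

## 4 Learnability of Caterpillars

### 4.1 Large Caterpillars

**Theorem 4.1.** *There is a constant $C$ such that, for all large $m$ and every integer $1\le N\le 2^{\binom m2-Cm}$, some training set of at most $N+m^{O(1)}$ examples over $m$ alternatives, labeled by $K$, is consistent with a caterpillar but with none of length less than $2^N$. If $N\le(\lfloor (m-C)/2\rfloor!)^2$, all its tournaments can be induced by three voters.*

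We will build an $N$-bit counter with one example per bit. There can be far more bits than letters, so each bit is addressed through its tournament on $U$.

Split $U$ into two *sides*, numbered 0 and 1, whose sizes differ by at most one. List the words of $U^3$ as $\tau_1,\dots,\tau_M$, where $M=|U|^3$. The *signature* $\sigma(R)\in\{0,1\}^M$ of a tournament $R$ on $U$ has as its $i$th coordinate $\sigma_i(R)$ the side of the winner $\tau_i(R)$.

**Lemma 4.2.** *For large $|U|$ there are at least $2^{\binom{|U|}2-1}$ distinct signatures. Transitive tournaments have at least $(\lfloor|U|/2\rfloor!)^2$ distinct signatures.*

*Proof.* Call $R$ *separated* if, for any distinct $u,v$ on the same side, some $z$ on the other side beats exactly one of them. Such a tournament is determined by its signature. The words $uvv$ reveal all matches between the sides. If $u,v$ are on the same side and $z$, on the other side, beats $u$ but not $v$, then $uvz$ is won by $z$ exactly when $u$ beats $v$.

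A uniformly random tournament fails to be separated with probability at most $\binom{|U|}2 2^{-\lfloor|U|/2\rfloor}$, which is below $1/2$ for large $|U|$. Every linear order that alternates between the sides is separated, which gives the second bound. □

Identify the bits 0 and 1 with two fixed data letters. For an *index* $i\in[M]$ with $\tau_i=uvz$, a bit $\beta$, and a *payload* $y\in U$, let $\rho(i,\beta,y)$ be the record with the six fields
$$uvz,\quad u,\quad v,\quad z,\quad \beta,\quad y.$$
With a constant number of states and colors, an automaton can extract from this record the bit $\sigma_i(R)$, the bit $\beta$, and any one fixed Boolean function of $y$. It can also compare $i$ with two fixed indices, by comparing $u,v,z$ with at most six fixed letters.

A *sweep* is a sequence $\rho(1,\beta_1,y_1),\dots,\rho(M,\beta_M,y_M)$. Its *address* is $\beta_1\cdots\beta_M$. The payloads will be needed only in Section 4.2.

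*Proof of Theorem 4.1.* Let $C$ be the constant of Theorem 3.2 for the automata below, and let $|U|=m-C$. Since $\binom{m-C}2-1\ge\binom m2-Cm$, Lemma 4.2 gives tournaments $R_1,\dots,R_N$ with
$$\sigma(R_1)<\sigma(R_2)<\dots<\sigma(R_N)$$
in lexicographic order. Under the second bound on $N$, they can be taken transitive.

We first require that every record have the form $\rho(i,\beta,y)$. For each $i\in[M]$, we add an automaton that rejects if a record of index $i$ is immediately followed by one whose index is not $i+1$ modulo $M$. This uses $m^{O(1)}$ scanners.

For each $j\in[N]$, we add a *counter automaton* with tournament $R_j$. It holds a bit, initially 0, and a symbol from $\{<,=,>\}$, initially $>$. It also has an absorbing dead state. On a record $\rho(i,\beta,y)$ it acts as follows.

1. If the symbol is $=$, it is replaced by the relation of $\sigma_i(R_j)$ to $\beta$.
2. If $i=M$, the automaton performs the following action and then resets the symbol to $=$.
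   - If the symbol is $=$, it sets its bit to 1.
   - If the symbol is $<$, it dies if its bit is 0, and otherwise changes its bit to 0.
   - If the symbol is $>$, it leaves its bit unchanged.

It accepts if it is alive and its bit is 1.

Consider a sequence accepted by all the scanners. No bit changes up to and including the first record of index $M$, because all symbols start as $>$. The rest of the sequence consists of full sweeps, possibly followed by an incomplete sweep that changes no bit. At the end of a full sweep, the action of automaton $j$ is determined by the lexicographic comparison of $\sigma(R_j)$ with the address.

Let $B_j$ be the bit of automaton $j$, and let $Z=\sum_j2^{j-1}B_j$. If a sweep has address $\sigma(R_j)$, then, since no automaton dies, $B_1,\dots,B_{j-1}$ all change from 1 to 0. The bit $B_j$ becomes 1, and the higher bits are unchanged. So $Z$ increases by at most 1. A sweep whose address is none of the $\sigma(R_j)$ cannot increase $Z$.

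Acceptance requires $Z=2^N-1$. The sequence therefore contains at least $2^N-1$ full sweeps after its initial part, and so at least $2^N$ records.

An accepted sequence exists. Start with any sweep, and then repeatedly use the address $\sigma(R_j)$ for the least $j$ with $B_j=0$. This counts in binary up to $2^N-1$. Theorem 3.2 now gives the required training set. □

The upper bound that complements the theorem comes from a standard coupling argument.

**Lemma 4.3.** $\log|\mathcal C_m|=O\big(m^3(3/4)^m\,2^{\binom m2}\big)$.

*Proof.* Words that omit some letter define at most $m\cdot m^{2^{\binom{m-1}2}}$ rules.

Let $w$ use all the letters, and let $v=v_1v_2\cdots$ be a suffix of $w$ with exactly $m-1$ distinct letters. Fix $x\in A$. Play $v$ in a uniformly random tournament from the two initial champions $x$ and $v_1$, revealing matches only when they are needed.

When a letter $z\notin\{x,v_1\}$ first appears, none of its matches has been revealed. If the two champions differ, $z$ beats both with conditional probability $1/4$, and they coincide from then on. There are at least $m-3$ such letters. A union bound over $x$ gives
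$$\Pr_T[w(T)\ne v(T)]\le m(3/4)^{m-3}.$$

So the rule of $w$ is specified by the rule of $v$ and a list of at most $m(3/4)^{m-3}2^{\binom m2}$ exceptions. Each exception is a tournament and a winner, and takes $O(m^2)$ bits. The bound follows because $2^{\binom{m-1}2}=2^{1-m}2^{\binom m2}$. □

**Corollary 4.4.** *We have $\log\log L(m)=\binom m2-\Theta(m)$. Among three-voter training sets that admit a consistent caterpillar, the worst-case length of a shortest one is $2^{2^{\Theta(m\log m)}}$.*

*Proof.* Apply Theorem 4.1 with the largest allowed $N$, and take the rule of any consistent caterpillar. Every caterpillar for this rule is also consistent, so $L(m)\ge2^N$. Lemma 2.3, applied to the set of all tournaments, gives $L(m)\le|\mathcal C_m|$, and Lemma 4.3 completes the first claim.

For three voters, use the second bound on $N$ in Theorem 4.1, and Lemma 2.3 with $s\le(m!)^3$. □

### 4.2 Small Caterpillars

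The same addressing scheme lets a caterpillar store $\Omega(\log m)$ independently retrievable bits per leaf.

**Theorem 4.5.** *There are constants $C$ and $k_0$ such that, for all large $m$ and all $k_0\le k\le2^{\binom m2-Cm}$, both $D_G(\mathcal C_m^{(k)})$ and $D_G(\mathcal V_m^{(k)})$ are $\Theta(k\log m)$. Moreover, $D_G(\mathcal C_m)=2^{\binom m2-\Theta(m)}$.*

*Proof.* The upper bounds follow from Theorem 2.2 and Lemma 4.3. It suffices to prove $D_G(\mathcal C_m^{(k)})=\Omega(k\log m)$ in the stated range.

Let $C$ be the number of non-data letters needed for the automata below, and let $|U|=m-C$. Let $\ell$ be the constant length of a round, and put $k_0=\ell+3$ and $t=\lfloor(k-3)/\ell\rfloor$. By Lemma 4.2, choose $R_1,\dots,R_N$ with distinct signatures, where $N=\lceil t/M\rceil\le k$.

Consider the first $t$ records of $N$ successive sweeps with addresses $\sigma(R_1),\dots,\sigma(R_N)$, leaving the payloads free. Fix a surjection from $U$ onto $\{0,1\}^B$, where $B=\lfloor\log|U|\rfloor$, so that each payload carries $B$ bits.

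For each of these records, say index $i$ of sweep $j$, and each $l\in[B]$, define an automaton with tournament $R_j$. Whenever it reads a record of index $i$, it stores bit $l$ of the payload. It also checks whether the address of the current sweep equals $\sigma(R_j)$, and it stops updating once such a sweep is complete. It accepts if the stored bit is 1.

At the end, this automaton holds bit $l$ of the chosen record. This is also true when sweep $j$ is incomplete, since that sweep is then the last.

Lemma 3.3 turns these automata into $tB$ tournaments that do not depend on the payloads. Let $W$ encode the $t$ records. The word $dWbd$ has length at most $k$, and its winner in each tournament is $b$ or $d$ according to the corresponding payload bit. All $2^{tB}$ patterns occur. Hence the tournaments are distinct and are shattered, with the constant rules $b$ and $d$ as witnesses. Finally, $tB=\Omega(k\log m)$. □

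### 4.3 Computational Complexity

**Theorem 4.6.** *Deciding whether some caterpillar is consistent with a given training set is PSPACE-complete, even if the examples are three-voter profiles labeled by $K$.*

*Proof.* A nondeterministic algorithm can guess the word letter by letter, storing one champion per example. By Savitch's theorem the problem is in PSPACE.

For hardness, fix a one-tape Turing machine, possibly nondeterministic, that runs in polynomial space and whose initial state is not accepting. On a given input it uses cells $1,\dots,n$. Let $U$ be the set of *moves*: pairs of a cell and a transition that keep the head within these cells. A record has a single field, which is a move. Polynomially many scanners enforce this format.

For each cell, an automaton stores the cell's symbol and, if the head is there, the machine's state. It starts from the initial configuration.

- On a move at its own cell, it dies unless the head is present with the state and symbol that the move requires. Otherwise it updates its contents.
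- On a move that brings the head from a neighboring cell, it records the new state.
- It ignores all other moves.

It accepts if it is alive and does not hold a non-accepting machine state. Since the machine is fixed, a constant number of states and colors suffices.

By induction on the number of moves, all automata remain alive exactly when the moves form a legal computation, and they then hold its current configuration. So the commonly accepted sequences are exactly the accepting computations. Apply Theorem 3.2 to a machine for a PSPACE-complete language. □

Below, *efficient* learning means PAC learning in time polynomial in $m$, $k$, $1/\epsilon$ and $1/\delta$, where $\epsilon$ is the allowed error and $\delta$ the allowed failure probability.

**Corollary 4.7.** *TREE-SAT is NP-complete even when the tree is a caterpillar with no prelabeled leaves and the examples are three-voter profiles labeled by $K$. Unless NP = RP, no efficient learner for $\mathcal C_m^{(k)}$ outputs caterpillars, even if its output may have more than $k$ leaves.*

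*Proof.* Apply the preceding reduction to a nondeterministic polynomial-time machine for SAT. For a suitable polynomially bounded $k$, a satisfiable formula gives a consistent word of length at most $k$. Repeating its last letter makes the length exactly $k$. An unsatisfiable formula gives no consistent word of any length. Membership in NP is clear, so the first claim follows.

For the second claim we argue as in [10]. Run the learner, within its time bound, on the uniform distribution over the $s$ examples, with $\epsilon=1/(s+1)$ and $\delta=1/3$. Accept if it returns a consistent caterpillar. This puts SAT in RP. □

Allowing other hypotheses does not remove the difficulty, under a standard cryptographic assumption.

**Theorem 4.8.** *Suppose that $\mathcal C_m^{(k)}$ is efficiently learnable under all distributions on three-voter profiles, using any hypotheses that can be evaluated in polynomial time. Then Boolean formulas are PAC-learnable in polynomial time with such hypotheses, and Blum integers can be factored in probabilistic polynomial time.*

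*Proof.* By Barrington's theorem [2], every formula on $n$ variables has a program of length polynomial in its size, of the following kind. The program is a sequence of instructions $(i,\pi_0,\pi_1)\in[n]\times S_5\times S_5$. On an assignment $\xi$, the product of the permutations $\pi_{\xi_i}$ is a fixed 5-cycle if the formula is true, and the identity otherwise.

Let $U=[n]\times S_5\times S_5$, with one instruction per record. Given $\xi$, color each instruction by $\pi_{\xi_i}$. Take the five-state automaton that applies these permutations and accepts unless it ends in its initial state. Lemma 3.3 gives a three-voter profile, with tournament $T_\xi$, computable in polynomial time from $\xi$ alone.

Let $W$ encode the program. The word $dWbd$ has polynomial length and does not depend on $\xi$. Its winner in $T_\xi$ is $b$ if the formula is true and $d$ otherwise. A learner for caterpillars therefore yields one for formulas. Kearns and Valiant [8] proved that such a learner for formulas yields a probabilistic polynomial-time algorithm for factoring Blum integers. □

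## 5 Discussion

In the worst case, restricting a learner to caterpillars does not lower the order of the dimension for a given number of leaves, over nearly the whole possible range. It can raise the size of a consistent tree from four leaves to a doubly exponential number.

There is also a contrast with Horan's pairwise characterization for general trees [6]. For a fixed number $s$ of examples, consistency with a caterpillar can be decided in polynomial time by searching the $m^s$ vectors of champions. By Theorem 4.6, unless P = PSPACE, there is no constant $s$ for which it suffices to check all subsets of $s$ examples.

**Limitations.** Our results are asymptotic, and the constant number of control letters is large. They do not contradict the experiments of [11], which used random tournaments on 32 alternatives. Also, the long caterpillars of Theorem 4.1 are required to agree with $K$ on the training set only.

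**Future work.** Two questions remain. The first is to determine the linear term in $\log\log L(m)$, for which Lemma 4.3 gives a loss of at least $(\log(4/3)-o(1))m$ from $\binom m2$. The second is whether a tree of polynomial size can be equivalent to a caterpillar on *all* tournaments, yet only to caterpillars of doubly exponential length.
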